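\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}[theorem]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Htwo}{\mathbb{H}^2}
\newcommand{\SL}{\operatorname{SL}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title[Jittered Walks With Jumps]{Jittered Walks With Jumps: what an endpoint can remember, in the hyperbolic plane and in every Lie group}
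\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A walk with jumps turns a spike train into a product of isometries: a one-parameter group runs between spikes, and a fixed isometry acts at each spike. The model was proposed as a continuous substitute for walking in a tree. We ask how many trains of duration $T$, with at most $T$ spikes, can be told apart from the exact value of the product when the jump times suffer small independent errors of bounded density. A burst of spikes moves as a unit. For a tree the number is exponential in $T$. In the hyperbolic plane, with nonzero jump angle, it lies between $e^{c\sqrt T}$ and $T^Ce^{\pi\sqrt{2T/3}}$, and the multiset of burst sizes accounts for all but a polynomial factor. The Hardy--Ramanujan constant here is the best that holds for all initial data. In every Lie group the number is subexponential. If the adjoint eigenvalues of the jump are all real or all algebraic, its logarithm is $O(\sqrt{T\log T})$, and a walk in $\SL_3(\R)$ attains this order.
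\end{abstract}

\maketitle

\section{Introduction}

DeBlois, Einstein and Victor \cite{DEV} have proposed representing the activity of a neuron by a \emph{walk with jumps}. A point of $\Htwo$ follows a geodesic while the neuron is silent, and is displaced by a fixed amount whenever it fires. They wanted a continuous counterpart of walking in a tree, and they asked how much of the spike train can be recovered from the place where the walk stops. For right-angled jumps, they show that walks with well separated jump times trace out an embedded binary tree \cite[Cor.~5.5]{DEV}. They also show that a typical walk with more than three jumps can be perturbed without moving its endpoint \cite[Cor.~2.20]{DEV}.

These facts pull in opposite directions once spike times are imprecise. This paper measures how much information survives the imprecision, first in $\Htwo$ and then in an arbitrary Lie group. We begin with the definitions.

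\begin{definition}\label{D: jitter}
Let $G$ be a Lie group, $g_t=\exp(tX)$ a one-parameter subgroup, and $f\in G$. Fix $\epsilon>0$ and a probability density on $[-\epsilon,\epsilon]$ bounded by a constant $\beta$. A \textbf{train} of duration $T$ consists of:
\begin{itemize}
\item \textbf{jump times} $t_1^\circ<\dots<t_n^\circ$ in $(\epsilon,T-\epsilon)$, more than $2\epsilon$ apart; and
\item \textbf{burst sizes} $j_1,\dots,j_n\geq1$, integers whose sum $N$ is at most $T$.
\end{itemize}
It is \textbf{burst-free} if every $j_i$ is $1$. Its \textbf{jittered} times are $t_i=t_i^\circ+\xi_i$, where the $\xi_i$ are independent with the given density. Its \textbf{word} is the random element
\[ w=g_{t_1}f^{j_1}g_{t_2-t_1}f^{j_2}\cdots f^{j_n}g_{T-t_n}\in G. \]
A family of trains is \textbf{distinguishable} if there are disjoint Borel \textbf{decoding sets} in $G$, one for each train, such that each word lies in its own set with probability at least $1/2$. We write $M(T)$ for the largest size of a distinguishable family of duration $T$.
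\end{definition}

The bound $N\le T$ caps the mean firing rate, in a suitable unit of time. The reader of $w$ has unlimited precision, so jitter is the only source of loss.

In the model of \cite{DEV}, $g_t$ translates $\Htwo$ with speed $s$ along an axis through the origin $o$. The jump $f$ translates by $\ell$ along a second axis through $o$, at an angle $\theta\in(-\pi,\pi)$ to the first. Knowing $w$ is the same as knowing the walk's endpoint $w(o)$ and its endvector \cite[Lemma~2.7]{DEV}.

Two extreme cases set the scale. In the Euclidean plane the endpoint records only the sum $N$ of the burst sizes. A tree whose $i$th branching is dictated by $j_i$ records the whole sequence $(j_1,\dots,j_n)$, and so separates exponentially many trains. The hyperbolic plane falls between the two. What it can keep is, in essence, the \emph{partition} of $N$ into bursts.

\begin{theorem}\label{T: plane}
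For a walk with jumps in $\Htwo$ with $\theta\neq0$, there are $c,C>0$ such that for all large $T$:
\begin{enumerate}
\item a distinguishable family of trains that all have the same multiset of burst sizes has at most $CT^4$ members; and
\item $c\sqrt T\le\log M(T)\le\pi\sqrt{2T/3}+C\log T$.
\end{enumerate}
Moreover, for each $\eta>0$ there are $s$ and $\ell$ such that, with $\theta=\pi/2$, one has $\log M(T)\geq(\pi\sqrt{2/3}-\eta)\sqrt T$ for all large $T$. Both lower bounds are achieved without error from the endpoint alone.
\end{theorem}

One might hope that another geometry, of higher dimension or higher rank, would behave like the tree. Our main result says that none does.

\begin{theorem}\label{T: ceiling}
For every Lie group $G$, and every choice of $g_t$, $f$ and jitter as in Definition \ref{D: jitter}, $\log M(T)=o(T)$. If the eigenvalues of $\Ad f$ are all real, or are all algebraic, then
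\[ \log M(T)=O\bigl(\sqrt{T\log T}\bigr). \]
For families of burst-free trains, this last bound holds for every $f$.
\end{theorem}

The theorem applies to the isometry group of any connected Riemannian manifold. The eigenvalues are real whenever $f$ is a translation along a geodesic in a symmetric space of noncompact type. The rate cannot be improved, even in its logarithmic factor.

\begin{theorem}\label{T: sharp}
There is a walk with jumps in $\SL_3(\R)$, with $f$ unipotent, for which $\log M(T)\asymp\sqrt{T\log T}$. The lower bound is achieved without error from the endpoint in $\SL_3(\R)/\operatorname{SO}(3)$. There is also a walk in $\GL_4(\R)$ that distinguishes $e^{c\sqrt T}$ burst-free trains without error, for some $c>0$ and all large $T$.
\end{theorem}

The square root has an informal explanation. A pause of length $L$ can damp the effect of jitter by $e^{-cL}$, which protects about $L$ digits. But only $T/L$ such pauses fit in the train, and each accounts for at most about $\log L$ new digits. The two limits meet when $L$ is about $\sqrt{T\log T}$.

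Section \ref{S: plane} proves Theorem \ref{T: plane} by computing with positive matrices. Section \ref{S: more} constructs the walks of Theorem \ref{T: sharp}. The remaining work is the upper bound. In Section \ref{S: products} we prove Proposition \ref{P: products}, which bounds the information in a product of $q$ independent factors, each spread out in an algebraic group, at a constant cost per factor. Section \ref{S: ceiling} cuts an arbitrary train into few pieces to which this applies. It proves a more precise form of Theorem \ref{T: ceiling} as Theorem \ref{T: precise}. Section \ref{S: questions} lists what remains open.

\subsection{Biological motivation}

It is stressed in \cite[\S1.1]{DEV} that what a spike train represents should be insensitive to small timing errors. Distinguishability makes this requirement quantitative, with $\log M(T)$ measuring the information that the final state can reliably hold. We follow \cite[Remark~1.8]{DEV} in treating a burst as a single event.

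Burst-free trains have at most $T+1$ possible multisets of burst sizes. So by Theorem \ref{T: plane}, only polynomially many of the exponentially many leaves of the tree in \cite{DEV} remain distinguishable under jitter, however slight. Bursts separated by silences do much better. Theorem \ref{T: ceiling} also constrains any finite-dimensional state that obeys $\dot x=xX$ between spikes and $x\mapsto xf$ at spikes, with $f$ invertible. We caution that our results are asymptotic, and that the lower bounds require a very accurate reading of the endpoint.

\subsection{Comparison with earlier work}

The results of \cite{DEV} concern exact jump times. Maass and Orponen \cite{MO} showed that noise limits analog computation to the power of finite automata; see also \cite{MS}. There the state space is bounded and the noise acts on the state. Here the state space may grow exponentially, and the noise enters only through the input, in directions that can degenerate. Ganguli, Huh and Sompolinsky \cite{GHS} study the memory of noisy linear networks with additive input. Benjamini and Brieussel \cite{BB} ask how the endpoint of a random walk on a discrete group reacts when steps are resampled.

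Proposition \ref{P: products} is in the spirit of Yomdin's quantitative Sard theorem \cite{Yomdin}, whose dependence on the number of variables is studied in \cite{LRT}. Our maps have degree growing with the number of variables, and we control this with the method of Ben-Or \cite{BenOr} and Baur--Strassen \cite{BS}. Lemma \ref{L: fills} is a quantitative form of the accessibility criterion of control theory \cite{SJ}. Lemma \ref{L: runs} is a simple factorization of the kind studied by Simon \cite{Simon}.

\medskip

Below, $T$ is large. The positive constants $c$ and $C$ may change from line to line. They depend on $G$, $g_t$, $f$ and the jitter, but not on $T$, the train, or the parameter $\Lambda$ of Section \ref{S: ceiling}. A random variable $Z$ \emph{has density at most $B$ on an event $A$} if the measure $E\mapsto\mathbb{P}(A,\,Z\in E)$ does. Matrices carry the Euclidean norm.

\section{Walks in the hyperbolic plane}\label{S: plane}

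\subsection{Background and set-up}

Use the upper half-plane, with $o=i$ and a vertical walk axis. After reflecting in this axis if necessary, we have
\[ g_t=\begin{pmatrix}e^{st/2}&0\\0&e^{-st/2}\end{pmatrix},\qquad f^j=\begin{pmatrix}a_j&b_j\\b_j&d_j\end{pmatrix}, \]
where $b_j=|\sin\theta|\sinh(j\ell/2)$ and
\[ a_j=\cos^2\tfrac\theta2\,e^{j\ell/2}+\sin^2\tfrac\theta2\,e^{-j\ell/2},\qquad d_j=\sin^2\tfrac\theta2\,e^{j\ell/2}+\cos^2\tfrac\theta2\,e^{-j\ell/2}. \]
We regard $w$ as a matrix in $\SL_2(\R)$ with nonnegative entries $w_{kl}$. Since $\theta\ne0$, the entries of $f^j$ are positive and comparable to one another, uniformly in $j\geq1$. The same then holds for every product of $f$'s and $g$'s that begins and ends with $f$.

Write $\delta_i=t_{i+1}-t_i$ for $0\le i\le n$, with $t_0=0$ and $t_{n+1}=T$.

\begin{lemma}\label{L: register}
For $n\geq1$ we have $w_{12}/w_{11}\asymp e^{-s\delta_n}$, and
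\[ 0\le\log w_{11}-\frac{sT}2-\sum_{i=1}^n\log a_{j_i}\le C\sum_{i=1}^{n-1}e^{-s\delta_i}. \]
\end{lemma}

\begin{proof}
We have $w=e^{sT/2}D_0f^{j_1}D_1\cdots f^{j_n}D_n$ with $D_i=\diag(1,e^{-s\delta_i})$. The first assertion follows from the comparability of entries. For the second, expand $e^{-sT/2}w_{11}$ as a sum over the choices of one diagonal entry in each of $D_1,\dots,D_{n-1}$. Choosing the first entry everywhere gives $\prod a_{j_i}$. Switching to the second entry in $D_i$ inserts a factor $e^{-s\delta_i}$ and changes two other factors by bounded ratios. So the sum lies between $\prod a_{j_i}$ and $\prod a_{j_i}\prod(1+Ce^{-s\delta_i})$.
\end{proof}

\subsection{Forgetting the order of the bursts}

Apart from a factor of $n$, the error in Lemma \ref{L: register} is governed by the shortest gap. We now show that jitter smears the word at that same scale.

\begin{lemma}\label{L: smear}
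Suppose $n\geq3$, and let $\delta_*=\min_i(t_{i+1}^\circ-t_i^\circ)$. On an event of probability at least $3/4$, the vector $(\log w_{11},\log w_{12},\log w_{21})$ has density at most $Ce^{s\delta_*}$.
\end{lemma}

\begin{proof}
Choose $i$ with $1<i<n$ such that $t_i^\circ$ is an end of a shortest gap. Fix all jittered times except $t_1$, $t_i$ and $t_n$. Write
\[ w=g_{t_1}\,f_-\,A\,f_0\,B\,f_+\,g_{T-t_n},\qquad f_-=f^{j_1},\quad f_0=f^{j_i},\quad f_+=f^{j_n}. \]
Let $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Differentiating $w$ in $t_k$ replaces its factor $f^{j_k}$ by $[X,f^{j_k}]=sb_{j_k}J$.

The Jacobian of $(t_1,t_i,t_n)\mapsto w$ with respect to Haar measure is a constant times the absolute determinant of $(w,\partial_1w,\partial_iw,\partial_nw)$ in the space of $2\times2$ matrices. This determinant is unchanged by left and right multiplication by $\SL_2(\R)$. Multiply on the left by $(g_{t_1}f_-A)^{-1}$ and on the right by $(f_0Bf_+g_{T-t_n})^{-1}$, and use the identity $YJY^{\top}=J$ for $Y\in\SL_2(\R)$. Apart from the scalars $sb_{j_k}$, the four matrices become
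\[ I,\qquad JS_-,\qquad Jf_0^{-1},\qquad J(f_0S_+f_0)^{-1}, \]
where $S_-=A^{\top}f_-A$ and $S_+=Bf_+B^{\top}$. By Cayley--Hamilton, $(f_0S_+f_0)^{-1}=\operatorname{tr}(f_0S_+)f_0^{-1}-S_+$. The Jacobian is therefore a constant times
\[ b_{j_1}b_{j_i}b_{j_n}\,\bigl|\det(S_-,f_0^{-1},S_+)\bigr|, \]
with the determinant now taken in the three-dimensional space of symmetric matrices.

Put $x=e^{-s\delta_{i-1}}$ and $y=e^{-s\delta_i}$. The $11$, $12$ and $22$ entries of $S_-$ are proportional to $(1,\alpha x,\alpha'x^2)$, and those of $S_+$ to $(1,\gamma y,\gamma'y^2)$. Here $\alpha,\alpha',\gamma,\gamma'\asymp1$, and these four numbers do not depend on $t_i$. The first column of $A$ and the first row of $B$ have norms comparable to $\|A\|$ and $\|B\|$. So the factors of proportionality are comparable to $\|f_-\|\|A\|^2$ and $\|f_+\|\|B\|^2$. Writing $a,b,d$ for the entries of $f_0$, we find that the Jacobian is comparable to
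\[ \bigl(\|f_-\|\|A\|\|f_0\|\|B\|\|f_+\|\bigr)^2\,|\Delta|/a, \]
where
\[ \Delta=a(\alpha x-\gamma y)+b(\alpha'x^2-\gamma'y^2)+d\,xy\,(\alpha'\gamma x-\alpha\gamma'y). \]
In the coordinates $(\log w_{11},\log w_{12},\log w_{21})$, Haar measure has density $w_{12}w_{21}$. The outer diagonal factors of $w$ cancel from this product, so it is at most the square displayed above. The Jacobian in these coordinates is thus at least $c|\Delta|/a$.

As $t_i$ increases, $x$ decreases, $y$ increases and $xy$ is constant. Each of the three terms of $\Delta$ therefore decreases, and
\[ -\partial_i\Delta\geq sa(\alpha x+\gamma y)\geq c\,a\,e^{-s\delta_*}. \]
Since $t_i$ has bounded density, the Jacobian is at least $ce^{-s\delta_*}$ with probability at least $3/4$.

Finally, the entries of $w$ are Laurent polynomials of bounded degree in $e^{st_1}$, $e^{st_i}$ and $e^{st_n}$. By B\'ezout's theorem each value has boundedly many nondegenerate preimages. The change of variables formula gives the density bound, and we integrate over the other times.
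\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{T: plane}]
Fix the multiset of burst sizes. If $n\le2$ there are at most two ways to order it. For each order, $w$ is a function of the jittered times, which have density at most $\beta^n$ on $[0,T]^n$. So at most $CT^2$ trains are distinguishable.

If $n\geq3$, fix also $m=\lfloor\delta_*\rfloor$. By Lemma \ref{L: register}, $\log w_{11}$ lies in a fixed interval of length $CTe^{-sm}$. The other two coordinates lie in $[-CT,CT]$. By Lemma \ref{L: smear}, each decoding set occupies volume at least $ce^{-sm}$ in this box. So there are at most $CT^3$ of them, and summing over $m$ proves (1).

The number of partitions of $N$ is at most $e^{\pi\sqrt{2N/3}}$ \cite[Th.~14.5]{Apostol}. Summing over $N\le T$ gives the upper bound in (2).
\end{proof}

\subsection{Remembering the sizes of the bursts}

Set $\lambda_j=\log(1+\tan^2(\theta/2)e^{-j\ell})$. A burst of size $j$ will act like a digit written in the $j$th place.

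\begin{proof}[Proof of the lower bounds in Theorem \ref{T: plane}]
Given a multiset of $n$ burst sizes, place the bursts at the times $iT/(n+1)$ in any order. The matrix $ww^{\top}$ depends only on the endpoint $w(o)$. By Lemma \ref{L: register}, whatever the jitter,
\begin{equation}\label{E: readout}
\tfrac12\log(ww^{\top})_{11}=\frac{sT+N\ell}2+n\log\cos^2\tfrac\theta2+\sum_i\lambda_{j_i}+O\bigl(ne^{-sT/(n+1)}\bigr).
\end{equation}

Fix integers $R,m\geq1$ with $m\ell$ so large that $\lambda_{(k+1)m}\le\lambda_{km}/(3R)$ for all $k\geq1$. Consider multisets with $N\le T$ whose sizes lie in $\{m,2m,\dots,Lm\}$, each used at most $R$ times. For two distinct such multisets, the sums $\sum\lambda_{j_i}$ differ by at least $\lambda_{Lm}/2\geq ce^{-Lm\ell}$. Suppose that $L$ is large and
\begin{equation}\label{E: room}
sT/(RL+1)\geq2Lm\ell.
\end{equation}
Then (\ref{E: readout}) separates, without error, all such multisets that have the same $n$ and $N$. Restricting to the most common pair $(n,N)$ loses a factor of at most $(T+1)^2$.

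For (2), take $R=1$ and $L=\lfloor c\sqrt T\rfloor$, with $c$ so small that (\ref{E: room}) holds and $mL^2\le T$. There are $2^L$ multisets.

For the last assertion, take $\theta=\pi/2$, $m=1$ and $R$ large. Choose $\ell$ large in terms of $R$, and put $s=3R^3\ell$ and $L=\lfloor R\sqrt T\rfloor$. Then (\ref{E: room}) holds.

We count the multisets by the usual device of independent multiplicities \cite{Fristedt}. Let $\mu_R(x)$ and $h_R(x)$ be the mean and entropy of the law on $\{0,\dots,R\}$ with weights proportional to $e^{-kx}$. With $\tau=\pi/\sqrt6$, draw the multiplicity of each $j\le L$ independently from this law, at $x=\tau j/\sqrt T$. By Chebyshev's inequality, $N/T$ converges in probability to
\[ \int_0^Rx\mu_R(\tau x)\,dx<\int_0^\infty\frac{x\,dx}{e^{\tau x}-1}=1. \]
In the same way, $-T^{-1/2}$ times the logarithm of the probability of the outcome converges to $H_R=\int_0^Rh_R(\tau x)\,dx$. So at least $\exp((H_R-o(1))\sqrt T)$ of our multisets have $N\le T$. By Fatou's lemma,
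\[ \liminf_{R\to\infty}H_R\geq\frac1\tau\int_0^\infty\Bigl(\frac x{e^x-1}-\log(1-e^{-x})\Bigr)dx=\frac{\pi^2}{3\tau}=\pi\sqrt{2/3}.\qedhere \]
\end{proof}

\section{Walks that remember more}\label{S: more}

In $\Htwo$, a burst between two long pauses contributes the scalar $a_j$, and the order is lost because scalars commute. If $g_t$ expands a plane uniformly, the scalar becomes a matrix. This section uses that observation to prove the lower bounds in Theorem \ref{T: sharp}. The upper bound there is a case of Theorem \ref{T: ceiling}.

\begin{proposition}\label{P: SL3}
Let $g_t=e^{t/3}\diag(1,1,e^{-t})$, and let $f\in\SL_3(\R)$ be the unipotent matrix whose powers are
\[ f^j=\begin{pmatrix}1+j&j^2&j\\0&1&0\\-j&2j-j^2&1-j\end{pmatrix}. \]
Then $\exp\bigl((\frac1{10}-o(1))\sqrt{T\log T}\bigr)$ trains can be distinguished without error from $ww^{\top}$.
\end{proposition}

\begin{proof}
Let $L=\lfloor\sqrt{T\log T}\rfloor$ and $n=\lfloor L/(10\log L)\rfloor$, so that $2(n+1)L\le T$. Use the jump times $2L,4L,\dots,2nL$, and arbitrary even burst sizes in $[L,2L]$. This gives at least $(L/2)^n=\exp((\frac1{10}-o(1))L)$ trains.

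Let $\gamma_j=\left(\begin{smallmatrix}1+j&j^2\\0&1\end{smallmatrix}\right)$ be the upper left block of $f^j$, and let $\gamma=\gamma_{j_1}\cdots\gamma_{j_n}$. Every jittered gap exceeds $L$. Replacing each factor $\diag(1,1,e^{-\delta_i})$ of $e^{-T/3}w$ by $\diag(1,1,0)$ gives $\diag(\gamma,0)$. It follows that
\[ \bigl\|e^{-2T/3}ww^{\top}-\diag(\gamma\gamma^{\top},0)\bigr\|\le2(n+1)(CL^2)^{2n}e^{-L}=o(1). \]
Rounding recovers the integer matrix $\gamma\gamma^{\top}$. This determines $\gamma$, which has the form $\left(\begin{smallmatrix}a&b\\0&1\end{smallmatrix}\right)$ with $a>0$.

Right multiplication by $\gamma_j$ changes the ratio $z=b/a$ to
\[ \frac{z+j^2}{1+j}=j-1+\frac{z+1}{j+1}. \]
If $0\le z\le2L+1$ and $L\le j\le2L$, this lies in $(j-1,j+1]$. The ratio starts at $0$, so by induction its final value determines the even integer $j_n$. Remove the last factor and repeat.
\end{proof}

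The second construction replaces the size of a burst by a comparison between pauses.

\begin{proposition}\label{P: GL4}
Let $A=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $B=A^{\top}$. In $2\times2$ blocks, let
\[ g_t=\begin{pmatrix}e^tI&0\\0&I\end{pmatrix},\qquad f=\begin{pmatrix}0&I\\A&BA^{-1}\end{pmatrix}. \]
Then $e^{c\sqrt T}$ burst-free trains can be distinguished without error from $w$.
\end{proposition}

\begin{proof}
Let $\gamma$ be a word of length $m$ in $A$ and $B$. Build a train from $m+1$ long silent intervals of length $3L$, separated by short ones of length $L$. Between consecutive long intervals put one short interval for each letter $A$, and two for each letter $B$. Lengthen the last interval to fill the time $T$.

Expand the upper left block of $w$ according to which diagonal block of $g_t$ is used on each interval. The terms are indexed by sets of pairwise nonadjacent intervals that contain the first and the last. Each term is $e^{\text{total length}}$ times a matrix of norm at most $C^m$. For the set of long intervals, this matrix is $\gamma$.

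Any other set omits at least one long interval, and each short interval that it contains is adjacent to an omitted long one. Its total length is therefore smaller by at least $L-6\epsilon$. So the block is a positive multiple of $\gamma+O(C^me^{-L})$.

If $L$ is a large enough constant times $m$, normalizing the determinant to $1$ and rounding recovers $\gamma$. Since $A$ and $B$ generate a free semigroup, we distinguish $2^m$ trains. They fit in time $O(m^2)$.
\end{proof}

\section{Products of many noisy factors}\label{S: products}

This section proves the estimate behind Theorem \ref{T: ceiling}. Two features will matter: the matrices $b_j$ below are arbitrary, and the exponent of $K$ does not grow with $q$.

\begin{proposition}\label{P: products}
Fix a finite list of groups, each the identity component of a real algebraic subgroup of $\SL_d(\R)$, and each with a right-invariant Riemannian metric. There is a constant $C$ with the following property. Let $U_1,\dots,U_q$ come from the list, let $b_0,\dots,b_q\in\GL_d(\R)$ and $K\geq2$, and define
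\[ \Phi(u_1,\dots,u_q)=b_0u_1b_1\cdots u_qb_q\qquad(u_j\in U_j). \]
Then there is a measure $\nu$ of total mass at most $C^qK^C$ such that
\[ \Phi_*(\rho_1\otimes\cdots\otimes\rho_q)\le\nu \]
whenever each $\rho_j$ is a measure on $U_j$ of mass at most $1$ and density at most $K$, supported in $\{\|u_j\|\le K\}$.
\end{proposition}

We use the standard dimension theory of semialgebraic sets, including Sard's theorem \cite{BCR}, and the area and coarea formulas \cite[\S3.2]{Federer}. Let $\cH^m$ be $m$-dimensional Hausdorff measure. We also need three specific facts.
\begin{itemize}
\item A real algebraic subset of $\R^n$ defined by equations of degree at most $k$ has at most $k(2k-1)^{n-1}$ connected components \cite{Milnor}.
\item If a polynomial can be evaluated with $L$ arithmetic operations, then all of its first partial derivatives together can be evaluated with $O(L)$ operations \cite{BS}.
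\item Let $\Sigma\subset\R^n$ be semialgebraic, of dimension at most $m$, and contained in a ball of radius $Z$. Suppose $\Sigma$ is open in an algebraic set whose slices, obtained by fixing any $m$ coordinates, have at most $B$ components. Then
\begin{equation}\label{E: crofton}
\cH^m(\Sigma)\le\binom nm(2Z)^mB.
\end{equation}
\end{itemize}
For the last fact, note that the volume element is at most the sum of its coordinate projections. Almost every slice of $\Sigma$ is finite, and the points of a finite slice are components of the slice of the algebraic set.

\begin{proof}[Proof of Proposition \ref{P: products}]
The product $\mathcal U=\prod U_j$ is a connected analytic manifold, closed in $\R^{qd^2}$. Where all $\|u_j\|\le Z$, with $Z\geq2$, its metric is within a factor $Z^C$ of the Euclidean one. Let $m\le d^2$ be the maximal rank of $D\Phi$. If $m=0$ then $\Phi$ is constant and we take a point mass, so assume $m\geq1$.

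Let $\mathsf A(u)$ be the matrix whose columns are the derivatives of $\Phi$ along an orthonormal frame of right-invariant fields, each tangent to one factor. Let $J\geq0$ be defined by taking $J^2$ to be the sum of the squares of its $m\times m$ minors. Thus $J^2$ is a polynomial, and $J$ is the $m$-dimensional Jacobian of $\Phi$. The set $\{J=0\}$ has measure zero, and its image is $\cH^m$-null. For $y$ outside this image, put
\[ \psi(y)=\sup\{1/J(u):\Phi(u)=y,\ \|u_j\|\le K\text{ for all }j\}, \]
with $\psi(y)=0$ if there is no such $u$. The next two claims show that $\nu=(2qK)^C\psi\,\cH^m$ is as required.

\begin{claim}
$\Phi_*(\rho_1\otimes\cdots\otimes\rho_q)\le(2qK)^C\,\psi\,\cH^m$.
\end{claim}

\begin{proof}[Proof of Claim]
For a set $I$ of at most $m$ factors, let $J_I$ be the $m$-dimensional Jacobian in the variables $u_I$ alone. Each minor involves at most $m$ factors. So at each point, some $I$ has $J_I\geq(q+1)^{-m}J$.

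Fix $I$ and the variables outside $I$. Restrict $\bigotimes_{j\in I}\rho_j$ to the set where this inequality holds and $J>0$. By the coarea formula, its image has density at most $K^m(q+1)^m\psi(y)$ times the volume of
\[ \{u_I:\Phi=y,\ J_I>0,\ \|u_j\|<2K\text{ for }j\in I\}. \]
This manifold is open in an algebraic set of bounded degree in boundedly many variables. By (\ref{E: crofton}) its volume is at most $K^C$. Now integrate over the other variables, whose total mass is at most $1$, and sum over $I$.
\end{proof}

\begin{claim}
$\int\psi\,d\cH^m\le C^qK^C$.
\end{claim}

\begin{proof}[Proof of Claim]
We will choose a point with nearly the least Jacobian in each fibre, and bound the volume of the set of chosen points. For $a$ in the unit ball of $\R^{qd^2}$, put
\[ \omega(u)=9qK^2-|u-a|^2. \]
Let $\Sigma_a$ be the set of $u\in\mathcal U$ at which $J>0$, $\omega>0$, and $d\log(\omega/J)$ vanishes on $\ker D\Phi$.

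For fixed $u$, the last condition confines $(u-a)/\omega(u)$ to an affine subspace of codimension $\dim\mathcal U-m$. The map $a\mapsto(u-a)/\omega(u)$ is injective where $\omega>0$. So the semialgebraic set of pairs $(u,a)$ with $u\in\Sigma_a$ has dimension at most $qd^2+m$. Fix $a$ such that $\Sigma=\Sigma_a$ has dimension at most $m$.

Suppose $y\notin\Phi(\{J=0\})$ and $\psi(y)>0$. On the compact set $\Phi^{-1}(y)\cap\{\omega\geq0\}$, the function $\omega/J$ has a positive maximum. It is attained at a point $u^*\in\Sigma$. We have $\omega\le9qK^2$ everywhere, and $\omega\geq5qK^2$ wherever all $\|u_j\|\le K$. Hence $\psi(y)\le2/J(u^*)$. The Jacobian of $\Phi|_\Sigma$ is at most $J$, so the area formula gives
\[ \int\psi\,d\cH^m\le2\operatorname{vol}_m(\Sigma)\le(2qK)^C\,\cH^m(\Sigma). \]

It remains to apply (\ref{E: crofton}). Append to $\mathsf A$ the row that represents $2J^2d\omega-\omega\,d(J^2)$ in our frame. The set $\Sigma$ is open in the algebraic set defined by the equations of the $q$ algebraic groups and one more equation. That equation says that the sum of the squares of the $(m+1)\times(m+1)$ minors of the enlarged matrix is zero.

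All these equations can be evaluated with $O(q)$ arithmetic operations. Indeed, the columns of $\mathsf A$ are obtained from the initial and terminal subproducts of $\Phi$. By the Cauchy--Binet formula, each sum of squared minors is a fixed polynomial in a Gram matrix of bounded size. The gradient of $J^2$ costs $O(q)$ further operations by \cite{BS}.

As in \cite{BenOr}, introduce a new variable for the result of each operation. Every slice of our algebraic set becomes homeomorphic to a subset of $\R^{O(q)}$ defined by equations of degree at most two. It therefore has at most $C^q$ components. Now (\ref{E: crofton}) gives $\cH^m(\Sigma)\le(2qK)^CC^q$, which proves the claim.
\end{proof}

The proposition follows, since $(2q)^C\le C_1^q$ for a constant $C_1$.
\end{proof}

\section{A ceiling in every Lie group}\label{S: ceiling}

\subsection{Background and set-up}\label{S: setup}

Replace $G$ by $G\times\R$, $X$ by $(X,1)$, and $f$ by $(f,0)$. The new coordinate of $w$ always equals $T$, so $M(T)$ is unchanged, and $\Ad f$ only gains the eigenvalue $1$. Let $\fg$ be the Lie algebra of the new group, and put
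\[ D=\dim\fg,\qquad\alpha=\Ad f,\qquad X_k=\alpha^kX. \]
Projection to $\R$ is a homomorphism $\vartheta\colon\fg\to\R$ with $\vartheta(X_k)=1$ for all $k$.

We first pass to matrices. Let $\Gamma=\widetilde G\rtimes_\alpha\Z$, where $\widetilde G$ is the simply connected group with Lie algebra $\fg$. There is a homomorphism $\Gamma\to G$ that takes the generator of $\Z$ to $f$. Lifting the walk to $\Gamma$ can only increase $M(T)$, so we assume $G=\Gamma$.

\begin{lemma}\label{L: linear}
There is a representation $\Gamma\to\GL_d(\R)$ with discrete kernel which is at most $T^C$-to-one on the set of possible values of words of duration $T$.
\end{lemma}

\begin{proof}
The Zariski closure of $\langle\alpha\rangle$ in $\operatorname{Aut}\fg$ is abelian and has finitely many components. So some power $\alpha^m$ is the exponential of a derivation. The finite-index subgroup $\Gamma_1=\widetilde G\rtimes m\Z$ then lies in a simply connected group $G_1=\widetilde G\rtimes\R$.

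Take a Levi decomposition $G_1=R\rtimes S$, with $S$ semisimple. The simply connected complexification of $G_1$ has a faithful representation \cite[Ch.~XVIII]{Hochschild}, and the simply connected solvable group $R$ embeds in that complexification. So $G_1$ has a real representation whose kernel lies in the discrete centre $Z$ of $S$. Restrict it to $\Gamma_1$ and induce to $\Gamma$. The kernel still lies in $Z$.

Two words with the same image differ by an element of $Z$ that is a product of $O(T)$ elements of a fixed compact subset of $\Gamma$. Since $\Gamma_1$ has finite index, the same is true with $\Gamma_1$ in place of $\Gamma$. Projecting, it is true with $S$ in place of $\Gamma$.

In an Iwasawa decomposition $S=K_SA_SN_S$, the group $K_S$ is the product of a compact group and a vector group, and it contains $Z$ cocompactly. The action of $S$ on $S/A_SN_S=K_S$ commutes with $Z$. So the elements of a compact set move all points a bounded distance. Our central element thus lies in a ball of radius $O(T)$ in $K_S$, and there are at most $T^C$ of these.
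\end{proof}

From now on we regard $X$, $f$ and $w$ as matrices. The price is that the decoding sets, intersected with the possible values and mapped to $\GL_d(\R)$, may overlap. They are still Borel, and each point lies in at most $T^C$ of them.

We next ask how many of the $X_k$ are needed to span the others. Choose an even integer $P$ such that no quotient of distinct eigenvalues of $\alpha^P$ is a root of unity. For each residue $r$ modulo $P$, let
\[ W_r=\operatorname{span}\{X_k:k\equiv r\}. \]
For a linear functional $\phi$, the sequence $k\mapsto\phi(X_{r+Pk})$ is then a nondegenerate linear recurrence of order at most $D$. Schmidt's theorem \cite{Schmidt} says that such a sequence either vanishes identically or has a number of zeros bounded in terms of $D$. So there is an integer $z\geq D$ such that any $z$ of the $X_k$, with distinct indices $k\equiv r$, span $W_r$.

\begin{definition}\label{D: K}
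For $\Lambda\geq2$, let $K(\Lambda)$ be the least number $K\geq e^\Lambda$ with the following property. For each $r$, and any $z$ distinct indices $k\in[0,\Lambda]$ congruent to $r$, every unit vector of $W_r$ is a combination of the corresponding $X_k$ with coefficients at most $K$ in absolute value.
\end{definition}

This number is finite, since there are finitely many sets of indices.

\begin{lemma}\label{L: schur}
If the eigenvalues of $\alpha$ are all real, or all algebraic, then $K(\Lambda)\le e^{C\Lambda}$.
\end{lemma}

\begin{proof}
Let $0\le r<P$ and $m=\dim W_r$, and use the basis $X_r,X_{r+P},\dots,X_{r+(m-1)P}$ of $W_r$. Among the given $z$ vectors choose a basis $X_{r+Pk_1},\dots,X_{r+Pk_m}$, with $k_1<\dots<k_m$. Let $\mu_1,\dots,\mu_m$ be the eigenvalues of $\alpha^P$ on $W_r$. The determinant of the second basis with respect to the first is the Schur polynomial
\[ \det(\mu_i^{k_l})/\det(\mu_i^{l-1}). \]
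This is immediate for distinct $\mu_i$, and follows in general by continuity. The polynomial is homogeneous of degree $O(\Lambda)$, with nonnegative integer coefficients whose sum is at most $\Lambda^C$.

If $\alpha$ has real eigenvalues then the $\mu_i$ are positive, because $P$ is even. So the determinant is at least $e^{-C\Lambda}$. If the eigenvalues are algebraic, the determinant is a nonzero element of a fixed number field, of logarithmic height $O(\Lambda)$. Liouville's inequality gives the same bound on its absolute value. Since $\|X_k\|\le e^{C\Lambda}$, Cramer's rule finishes the proof.
\end{proof}

Theorem \ref{T: ceiling} will follow from the next result.

\begin{theorem}\label{T: precise}
For all large $T$ and all $\Lambda\in[2,T]$,
\[ \log M(T)\le C\Bigl(\frac T\Lambda\log\Lambda+\log K(\Lambda)+\log T\Bigr). \]
For families of burst-free trains, $\log K(\Lambda)$ may be replaced by $\Lambda$.
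\end{theorem}

Fix $\Lambda$, and put $q=\lceil T/\Lambda\rceil$ and $K=T^2K(\Lambda)$.

\subsection{Cutting a train into runs}

Let $k_i=j_1+\dots+j_i$, with $k_0=0$ and $t_0^\circ=0$. We can write
\[ w=F_1\cdots F_n\,g_T,\qquad F_i=g_{t_i}f^{j_i}g_{-t_i}. \]
A \emph{run} is an interval $[a,b]$ of indices in $\{0,\dots,n\}$. Its jumps are those numbered $a+1,\dots,b$. It is \emph{rich} if it is the union of $D^2$ consecutive subintervals with the following property: every residue $k_i\bmod P$ that occurs in the run occurs at least $z$ times in each subinterval.

\begin{lemma}\label{L: runs}
The set $\{0,\dots,n\}$ can be partitioned into at most $Cq$ runs $[a,b]$, each either a single index or rich, with $k_b-k_a\le\Lambda$ and $t_b^\circ-t_a^\circ\le\Lambda$.
\end{lemma}

\begin{proof}
Grouping the indices by the pair $(\lfloor k_i/\Lambda\rfloor,\lfloor t_i^\circ/\Lambda\rfloor)$ gives at most $2q+1$ intervals that satisfy the two inequalities. We show that any interval splits into boundedly many single indices and rich runs, by induction on the number of residues that occur in it.

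Repeatedly cut off the shortest initial segment that contains all of these residues. If this can be done $zD^2$ times, the interval is rich. Otherwise it consists of fewer than $zD^2$ such segments and a remainder. Each segment is a single index preceded by an interval with fewer residues, and the remainder also has fewer residues.
\end{proof}

\subsection{Jitter fills out a rich run}

Consider one rich run $[a,b]$. Subtract $k_a$ from the counts and $\lfloor t_a^\circ\rfloor$ from the times, and renumber so that the run is $[0,n]$. Then $k_0=0$, $n\le k_n\le\Lambda$, and the jittered times lie in $[0,C\Lambda]$. Put
\[ h=F_1\cdots F_nf^{-k_n},\qquad v_i=\Ad(F_1\cdots F_i)X. \]
With $\delta_0=t_1$ and $\delta_l=t_{l+1}-t_l$, direct computation gives
\begin{equation}\label{E: derivative}
\frac{\partial h}{\partial t_i}\,h^{-1}=v_{i-1}-v_i,\qquad v_i=e^{\delta_0\ad X_{k_0}}\cdots e^{\delta_{i-1}\ad X_{k_{i-1}}}X_{k_i}.
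\end{equation}
The matrices $h^{\pm1}$, the vectors $v_i$, and the first and second partial derivatives of $h$ all have norm at most $e^{C\Lambda}$.

Let $\mathcal R$ be the set of residues of the $k_i$. Let $\fl$ be the Lie algebra generated by the $W_r$ with $r\in\mathcal R$, and let $\fh=\fl\cap\ker\vartheta$. Let $\fu\subset\fh$ consist of those elements that have trace zero on every composition factor of the $\fl$-module $\mathbb C^d$. These algebras depend only on $\mathcal R$, so there are finitely many possibilities. We have $[\fl,\fl]\subset\fu$, and we write $\overline Y$ for the class of $Y$ in $\fl/\fu$. Two observations are needed.

First, the connected group $U$ with Lie algebra $\fu$ is the identity component of a real algebraic subgroup of $\SL_d(\R)$. Indeed, the radical of $\fu$ is a solvable ideal of $\fl$, so it acts by scalars on each composition factor. These scalars vanish, so the radical consists of nilpotent matrices. The sum of such an ideal and a semisimple algebra is algebraic \cite[\S7]{Borel}.

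Second, $\overline X_k$ takes only finitely many values as $k$ ranges over the integers with residue in $\mathcal R$. This is because $f^P$ normalizes $\fl$, and so permutes the traces of the composition factors.

Define
\[ \sigma=\sum_{i=1}^nt_i\bigl(\overline X_{k_{i-1}}-\overline X_{k_i}\bigr)\in\fh/\fu. \]
Summation by parts shows that $|\sigma|\le C\Lambda$. By (\ref{E: derivative}), $v_{i-1}-v_i$ lies in $\fh$ and has class $\partial\sigma/\partial t_i$. Also $(h,\sigma)=(I,0)$ when all $t_i$ vanish. So $(h,\sigma)$ lies in the connected subgroup $\widehat H$ of $\GL_d(\R)\times\fh/\fu$ whose Lie algebra is $\{(Y,\overline Y):Y\in\fh\}$.

Since $\fh/\fu$ is simply connected, the kernel of $\widehat H\to\fh/\fu$ is connected, and so it is $U$. Fixing a linear section $\iota\colon\fh/\fu\to\fh$, we obtain
\begin{equation}\label{E: split}
h=u\exp(\iota\sigma),\qquad u\in U,\quad\|u\|\le e^{C\Lambda}.
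\end{equation}
In the coordinates $(u,\sigma)$, right Haar measure on $\widehat H$ is $du\,d\sigma$, where $du$ is right Haar measure on $U$.

\begin{lemma}\label{L: fills}
On an event of probability at least $1-1/K$, the pair $(u,\sigma)$ has a density $\rho$ with
\[ \rho\le K^C\qquad\text{and}\qquad\int\rho(u,\sigma)\,du\le C\ \text{ for almost every }\sigma. \]
\end{lemma}

\begin{proof}
The $\overline X_{k_i}$ span $\fl/\fu$, and $\vartheta$ equals $1$ on each. So their consecutive differences span $\fh/\fu$. These differences come from a fixed finite set. Conditioning on all the times except those belonging to a basis shows that $\sigma$ has bounded density. This gives the second inequality, on any event.

For the first, group the $D^2$ subintervals of the run into $D$ \emph{stretches}, each made of $D$ consecutive subintervals.

\begin{claim}\label{C: escape}
Let $a$ be the first index of a stretch. Condition on $t_1,\dots,t_a$, and let $\phi$ be a linear functional of norm one on $\fl$. With conditional probability at least $1-K^{-2}$, some index $i$ of the stretch has $|\phi(v_i)|\geq K^{-C}$.
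\end{claim}

\begin{proof}[Proof of Claim]
The first $a$ exponentials in the formula (\ref{E: derivative}) for $v_i$ are now fixed. Composing $\phi$ with them gives a functional $\phi'$ on $\fl$ of norm at least $e^{-C\Lambda}$.

The algebra $\fl$ is spanned by a fixed finite set of brackets $[Y_1,[Y_2,\dots,Y_p]]$, with $p\le D$ and each $Y_l$ a unit vector in some $W_r$. Use Definition \ref{D: K} to expand $Y_l$ in terms of the $X_{k_i}$ from the $l$th subinterval of the stretch. By multilinearity, there are indices $i_1<\dots<i_p$ in the stretch with
\[ \bigl|\phi'\bigl([X_{k_{i_1}},[X_{k_{i_2}},\dots,X_{k_{i_p}}]]\bigr)\bigr|\geq K^{-C}. \]
Put $i=i_p$, and regard $\Psi=\phi(v_i)$ as a function of $\delta_a,\dots,\delta_{i-1}$. The left side above is the absolute value of $\partial_{\delta_{i_1}}\cdots\partial_{\delta_{i_{p-1}}}\Psi$ at the origin.

Let $\cE$ be the space of functions of $\delta\in\R$ spanned by the matrix coefficients of $e^{\delta\ad X}$ on $\fg$. Give it a Euclidean norm, and give its tensor powers the induced norms. Each $\ad X_k$ is conjugate to $\ad X$, so $\Psi\in\cE^{\otimes(i-a)}$. The mixed derivative above has size at most $C^\Lambda\|\Psi\|$. Hence $\|\Psi\|\geq K^{-C}$.

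The space $\cE$ is the solution space of a linear differential equation with constant coefficients, of order $e=\dim\cE$. Thus for $\varphi\in\cE$, at every point of $[-2\epsilon,2\epsilon]$, some derivative of order less than $e$ has size at least $c\|\varphi\|$. The usual sublevel set estimate gives
\[ \int_{-2\epsilon}^{2\epsilon}|\varphi(x)|^{-1/e}\,dx\le C\|\varphi\|^{-1/e}. \]
Translation by $\delta^\circ\geq0$ changes norms on $\cE$ by a factor of at most $Ce^{C\delta^\circ}$. Given the earlier times, $\delta_l$ has density at most $\beta$, and it lies within $2\epsilon$ of its unjittered value $\delta_l^\circ$.

Now let $\Theta\in\cE\otimes\mathcal V$ be nonzero, where $\mathcal V$ is any Euclidean space. Its rank is at most $e$. So pairing it with a suitable unit vector of $\mathcal V$ gives an element of $\cE$ of norm at least $\|\Theta\|/\sqrt e$. It follows that, conditionally on the earlier times,
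\[ \mathbb E\,\|\Theta(\delta_l)\|^{-1/e}\le Ce^{C\delta_l^\circ}\,\|\Theta\|^{-1/e}. \]
Apply this to the variables of $\Psi$ one after another. There are at most $\Lambda$ of them, and $\sum\delta_l^\circ\le\Lambda+1$. So
\[ \mathbb E\,|\Psi|^{-1/e}\le e^{C\Lambda}\|\Psi\|^{-1/e}\le K^C. \]
Markov's inequality proves the claim.
\end{proof}

Let $m=\dim\fh=\dim\fl-1$. Start with $v_0=X$, and apply the claim in each of the first $m$ stretches. Each time, take $\phi$ to vanish on the vectors already chosen, which depend only on earlier times. With probability at least $1-1/K$, this produces indices with
\[ |v_0\wedge v_{i_1}\wedge\dots\wedge v_{i_m}|\geq K^{-C}. \]
Each $v_{i_l}-v_0$ is a sum of at most $\Lambda$ consecutive differences. By multilinearity, some $m$ of the vectors $v_{i-1}-v_i$ have determinant at least $K^{-C}$ in $\fh$.

There are at most $\Lambda^m$ choices for the set $I$ of their indices. Fix $I$ and the times outside $I$, and restrict to the set where this determinant bound holds. There the map $t_I\mapsto(h,\sigma)\in\widehat H$ has Jacobian at least $K^{-C}$, by (\ref{E: derivative}).

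By the norm bounds stated after (\ref{E: derivative}), the least singular value of the derivative of $t_I\mapsto h$ is also at least $K^{-C}$ on this set, and the second derivatives are at most $K^C$. So two points of the set with the same image are at least $K^{-C}$ apart. They lie in a cube of side $2\epsilon$, so the map is at most $K^C$-to-one. The change of variables formula bounds the density by $K^C$. Integrate over the other times and sum over $I$.
\end{proof}

\subsection{Counting distinguishable trains}

\begin{proof}[Proof of Theorem \ref{T: precise}]
Choose a partition as in Lemma \ref{L: runs} for each train. The train's \emph{pattern} is the list that records, for each run $[a,b]$, the integers $k_a$, $k_b$ and $\lfloor t_a^\circ\rfloor$, together with the set $\mathcal R$ if the run is rich. The integers form two nondecreasing sequences in $[0,T]$, of length at most $Cq$. So the number of patterns is at most
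\[ C^q\binom{\lfloor T\rfloor+Cq}{Cq}^2\le\Lambda^{Cq}. \]

Fix a pattern. For each run $[a,b]$ with $a\geq1$, the jump numbered $a$ belongs to no run; call it \emph{lone}. The pattern determines its burst size, and confines its jittered time to an interval of length $1+2\epsilon$. By (\ref{E: split}), the jumps of a rich run contribute to $w$ the factor
\[ g_\tau\,u\exp(\iota\sigma)f^{k_b-k_a}g_{-\tau},\qquad\tau=\lfloor t_a^\circ\rfloor. \]
Let $y$ be the list of the jittered times of all lone jumps, together with the vectors $\sigma$ of all rich runs. It lies in a set of volume at most $\Lambda^{Cq}$, determined by the pattern. Moreover,
\[ w=\Phi_y(u_1,\dots,u_{q'}),\qquad q'\le Cq, \]
where $\Phi_y$ has the form in Proposition \ref{P: products} and depends only on $y$ and the pattern.

The lone jumps and the rich runs involve disjoint sets of jump times, so they are independent. With probability at least $1-Cq/K\geq3/4$, the events of Lemma \ref{L: fills} all occur. Let $\mathcal T$ be a train with our pattern, and $E_{\mathcal T}$ its decoding set. Then
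\[ \frac14\le C^q\int(\Phi_y)_*\bigl(\rho^{\mathcal T,y}_1\otimes\cdots\otimes\rho^{\mathcal T,y}_{q'}\bigr)(E_{\mathcal T})\,dy. \]
Here $\rho_j^{\mathcal T,y}$ is the measure $C^{-1}\rho(\,\cdot\,,\sigma)\,du$ from the $j$th rich run, and the factor $C^q$ also absorbs the densities of the lone times. These measures have mass at most $1$ and density at most $K^C$, and they are supported in $\{\|u\|\le K^C\}$.

For each fixed $y$, Proposition \ref{P: products} bounds all of their product images by one measure of mass at most $C^qK^C$, independent of $\mathcal T$. Each point lies in at most $T^C$ decoding sets. So the sum of the integrands over any finite distinguishable family with our pattern is at most $T^CC^qK^C$. Integrating in $y$ and summing over patterns gives
\[ M(T)\le\Lambda^{Cq}K^C, \]
which is the first assertion.

For burst-free trains we have $k_i=i$. Each subinterval of a rich run then contains $z$ \emph{consecutive} members of each of its residue classes. The corresponding vectors are the image of a fixed spanning set of $W_r$ under some $\alpha^k$ with $0\le k\le\Lambda$. So the expansion in Claim \ref{C: escape} has coefficients at most $e^{C\Lambda}$. Beyond the inequality $K(\Lambda)\geq e^\Lambda$, that was the only use of Definition \ref{D: K}.
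\end{proof}

\begin{proof}[Proof of Theorem \ref{T: ceiling}]
Fix $\Lambda$ and let $T\to\infty$ in Theorem \ref{T: precise}. This gives
\[ \limsup_{T\to\infty}\frac{\log M(T)}T\le C\,\frac{\log\Lambda}\Lambda. \]
The constant does not depend on $\Lambda$, so $\log M(T)=o(T)$. For the other assertions take $\Lambda=\sqrt{T\log T}$, and use Lemma \ref{L: schur} or the burst-free case of Theorem \ref{T: precise}.
\end{proof}

\section{Further Questions}\label{S: questions}

Our bounds leave three gaps.
\begin{enumerate}
\item Does $\log M(T)=O(\sqrt{T\log T})$ hold for every $f$? With bursts allowed, we have proved only $o(T)$ in general. The obstacle is that $K(\Lambda)$ can grow very fast, for instance when $f$ involves a rotation through a Liouville angle.
\item For burst-free trains, the best rate over all Lie groups lies between $\sqrt T$ and $\sqrt{T\log T}$. Is it $\sqrt T$?
\item For given $s$, $\ell$ and $\theta$ in $\Htwo$, does $\log M(T)/\sqrt T$ converge? Since the sums in (\ref{E: readout}) resemble expansions in base $e^\ell$, a limit might depend on the arithmetic of that number.
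\end{enumerate}

\subsection{Other Directions}

Walks with a different jump for each of several neurons are proposed in \cite[\S6]{DEV}. Theorem \ref{T: ceiling} does not extend to them as it stands. If two jumps commute with $g_t$ and generate a free semigroup, the order of firing is recorded with no noise at all. It would be interesting to know which hypotheses on the jumps restore a sublinear bound.

\end{document}
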